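# The Worst-Case Number of Example Visits for Training Regularized Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many times an optimizer must visit the training examples to fit an $\ell_2$-regularized conditional random field (CRF) to high accuracy in the worst case. A visit may run any computation on one example and return polynomially many bits. With $n\ge2$ examples, condition number $\kappa$, and sufficiently many features and labelings, the answer is
$$n+\min\{\sqrt{n\kappa},\ n\kappa^{1/3}\}.$$
The lower bound holds for all randomized algorithms. Thus, for $\kappa\le n^3$, no adaptive sampling rule, line search or second-order oracle improves on the rate of accelerated stochastic dual coordinate ascent by more than logarithmic factors. For larger $\kappa$, a deterministic batch method attains the cube-root rate. A variant uses only marginalization calls and pays an extra factor $H^{1/3}$, where $H$ is the logarithm of the number of labelings. For deterministic methods on a single example, we show that this factor is necessary when $\log\kappa\lesssim H\lesssim\sqrt\kappa$.

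## 1 INTRODUCTION

Training a conditional random field (Lafferty et al., 2001) is expensive because each use of an example requires inference. Optimizers are therefore compared by their number of marginalization calls or per-example updates. Exponentiated gradient (OEG; Collins et al., 2008) and stochastic average gradient with non-uniform sampling (SAG-NUS; Schmidt et al., 2015) were designed to reduce these counts.

Le Priol, Piché and Lacoste-Julien (2018) brought stochastic dual coordinate ascent (SDCA) to this problem. They work harder on each example, through a precise line search, and they choose examples according to stale duality gaps. Gap sampling gives clear gains in their experiments. They also point to acceleration, which guarantees $\tilde O(n+\sqrt{n\kappa})$ updates (Shalev-Shwartz and Zhang, 2016). We ask how far these ideas can go: with the best sampling rule and the best use of each example, how many visits does training take?

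**Contributions.** We prove a lower bound for all randomized algorithms that extract a bounded number of bits per visit. It applies at accuracy of order $1/n$ when $\kappa\ge n$, and its hard CRFs have polynomially many features and labelings. We match it up to logarithmic factors for all $n\ge2$ and $\kappa\ge1$. The complexity changes form at $\kappa=n^3$, where accelerated stochastic methods stop being optimal. We also give a cube-root method that needs only marginalization, and we study its dependence on the number of labelings. All our bounds count accesses to the examples, not arithmetic operations.

**Related work.** Lower bounds of order $n+\sqrt{n\kappa}$ are known for general smooth finite sums (Agarwal and Bottou, 2015; Woodworth and Srebro, 2016; Arjevani and Shamir, 2017; Lan and Zhou, 2018). They concern specific oracles, and their hard functions are not CRF losses. Our upper bounds show that this rate is not a lower bound for CRFs in general.

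Cube-root rates have appeared elsewhere. Liu et al. (2023) obtain one for quadratics of bounded trace. Carmon et al. (2020) obtain one for logistic and softmax objectives using linear systems in the Hessian. Karmarkar et al. (2026a,b) solve $\ell_2$-$\ell_1$ matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, matching the deterministic lower bound of Kornowski and Shamir (2024). For a CRF, such a product has one entry per labeling. The quasi-Newton methods of Jiang and Mokhtari (2023) and Mokhtari and Patitucci (2026) use only gradients, but beat acceleration only after about $d$ steps in dimension $d$. None of these works determines the joint dependence on $n$ and $\kappa$.

We borrow several tools. Our lower bound builds on pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020) and on conditioning to make inputs independent (Bar-Yossef et al., 2004). Our algorithms adapt from Karmarkar et al. (2026a) the use of proximal centers at dyadic time scales, bisection to remain in a stable region, and learning from failed steps. The combination of Gaussian smoothing with accelerated local steps comes from parallel optimization (Bubeck et al., 2019; Jambulapati et al., 2024).

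**Outline.** Section 2 defines the problem and Section 3 states the theorems. Section 4 builds the hard data set and Section 5 describes the algorithms. Section 6 discusses what remains open. The appendices complete the proofs.

## 2 CONDITIONAL RANDOM FIELDS

### 2.1 TRAINING PROBLEM

Example $i$ consists of a finite set $\mathcal Y_i$ of labelings and corrected features $\psi_i(y)\in\mathbb R^d$, which vanish at the observed labeling. The model is $p_i(y;w)\propto e^{-\langle w,\psi_i(y)\rangle}$. Training minimizes
$$\mathcal P(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^nf_i(w),\qquad f_i(w)=\log\sum_{y\in\mathcal Y_i}e^{-\langle w,\psi_i(y)\rangle}.$$
The optimizer knows $n,d,\lambda$ and two bounds $R$ and $H\ge1$ such that
$$\|\psi_i(y)\|^2\le R,\qquad \log|\mathcal Y_i|\le H.$$
For sequence labeling, $H$ is proportional to the sequence length. The condition number is $\kappa=R/\lambda$, and we assume $\kappa\ge1$. Rescaling $w$ and the features shows that only this ratio matters. An *$\varepsilon$-solution* is a point with $\mathcal P(w)\le\min\mathcal P+\varepsilon$.

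The gradient of $f_i$ is minus the mean of $\psi_i$ under $p_i(\cdot\,;w)$, and its Hessian is the covariance. Hence
$$\|\nabla f_i\|^2\le R,\qquad \operatorname{tr}\nabla^2f_i\le R,\qquad \mathcal P(0)-\min\mathcal P\le H. \tag{1}$$

### 2.2 ORACLES

A *marginalization call* takes $(i,w)$ and returns $f_i(w)$ and $\nabla f_i(w)$.

A *$B$-bit visit* is more general. The algorithm chooses an index $i$ and any function from examples to $\{0,1\}^B$, and it receives the value of that function on example $i$. Both choices may depend on all earlier answers and on random coins. Memory and computation are unlimited.

Private per-example state, such as the clique marginals stored by SDCA or OEG, is a function of the example and the history. It therefore costs no bits. With rounded outputs, each of the following takes one visit:

- a marginalization call or a Hessian;
- a dual update with exact line search, reporting the change in $w$ and the block gap;
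- an exact maximization over a dual block.

Sampling from stale gaps is free. Refreshing all the gaps takes $n$ visits.

## 3 THEOREMS

Write
$$T^\star(n,\kappa)=n+\min\{\sqrt{n\kappa},\ n\kappa^{1/3}\}.$$

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\kappa\ge1$, $B\ge1$ and $\varepsilon\le10^{-5}\min\{1/n,\kappa/n^2\}$. Suppose a randomized algorithm makes at most $T$ visits of $B$ bits. Suppose it returns an $\varepsilon$-solution with probability at least $2/3$ on every data set with these $n$ and $\kappa$, with $d\le\kappa^2$ and $|\mathcal Y_i|\le(n\kappa B)^C$. Then*
$$T\ge\frac{c\,T^\star(n,\kappa)}{\log(n\kappa B)}.$$

The bound on $d$ does not involve $B$, so $B$ can be any polynomial in the dimension.

**Theorem 2 (Upper bounds).** *Let $0<\varepsilon\le1/2$ and $\mathcal L=\log(2\kappa H/\varepsilon)$. On every data set, an $\varepsilon$-solution can be found deterministically with either*

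*(a) $O(n\kappa^{1/3}\mathcal L^5)$ visits of $O(d^2(\mathcal L+\log d))$ bits, or*

*(b) $O(n(\kappa H)^{1/3}\mathcal L^7)$ marginalization calls, whose answers may be rounded to $O(d(\mathcal L+\log d))$ bits.*

The square-root branch is known. For convex $R$-smooth losses and a $\lambda$-strongly convex regularizer, Katyusha reduces an initial error $H$ to expected error $\varepsilon$ with $O((n+\sqrt{n\kappa})\log(H/\varepsilon))$ component gradients (Allen-Zhu, 2017). Accelerated SDCA has the same rate up to logarithms.

Katyusha also fits our finite-precision model. Scale $\lambda$ to one and fix the sampled indices. Each step is then a Lipschitz function of earlier iterates and answers, with a constant polynomial in $n$ and $\kappa$. Rounding errors grow by at most a polynomial factor per step, so polynomially many bits preserve the guarantee. Markov's inequality and the two theorems now give the following.

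**Corollary 3.** *Take $n,\kappa,\varepsilon$ as in Theorem 1. Let $d\ge\kappa^2$, let $B$ be at least a sufficiently large fixed polynomial in $d,n,\kappa,\mathcal L$, and let $H\ge C\log(n\kappa B)$. The worst-case number of $B$-bit visits needed to find an $\varepsilon$-solution with probability $2/3$ is $T^\star(n,\kappa)$, up to a factor polynomial in $\log(n\kappa BH/\varepsilon)$.*

The number of labelings enters this factor only through a double logarithm. With the choice $\lambda=1/n$ of Le Priol et al. and $1\le R\le n^2$, the corollary gives $\tilde\Theta(\sqrt R)$ passes over the data.

When there are polynomially many labelings, Theorem 2(b) shows that marginalization is as useful in the worst case as any other visit, up to logarithms. For large label sets this is no longer true.

**Theorem 4 (Cost of large label sets).** *Let $n=1$, $\kappa\ge10^6$ and $H\ge11\log\kappa$. A deterministic algorithm that finds a $1$-solution for every example, in every dimension, needs $\Omega(\min\{\sqrt\kappa,(\kappa H)^{1/3}\})$ exact marginalization calls in the worst case.*

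Accelerated gradient descent and Theorem 2(b) match this bound up to logarithms.

## 4 A HARD DATA SET

We hide a path among the examples, so that following each of its links requires a search through a constant fraction of the data set. We then make the trained weights reveal the path.

### 4.1 HIDDEN PATH

Let $K\ge2$ be even, $m=\lfloor n/2\rfloor$ and $\gamma=1/(100K)$. Form two disjoint teams of $m$ examples, one for odd $k$ and one for even $k$. For each *slot* $(k,v)\in[K]\times[N]$, draw independently:

- an owner $o(k,v)$, uniform in the team of $k$;
- a successor $Y(k,v)$, equal to $\bot$ with probability $\gamma$ and otherwise uniform in $[N]$.

Example $i$ holds the set of *links*
$$X_i=\{(k,v,Y(k,v)):\ o(k,v)=i,\ Y(k,v)\ne\bot\}.$$
The path is $v_0=1$, $v_k=Y(k,v_{k-1})$. It stays at $\bot$ if it gets there. The rare empty slots keep the owners hidden even from an algorithm that collects hashes of the sets $X_i$.

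**Lemma 5.** *There is an absolute constant $C_0$ such that the following holds for $N\ge(nKB)^{C_0}$. Let an algorithm make at most $mK/32$ visits of $B$ bits to the sets $X_i$ and output guesses $\hat v_k\in[N]$. The probability that $\hat v_k=v_k$ for some $k>K/2$ is at most $1/3$.*

### 4.2 ENCODING AS A CRF

Scale so that $\lambda=1/n$ and $R=\kappa/n$. Set
$$N=\lceil(n\kappa B)^{C_0}\rceil,\qquad M=\lceil(10^5n\kappa N)^2\rceil,\qquad \ell=\log M,$$
$$K_0=\min\Big\{\Big(\frac{\kappa}{2400\,n\ell^2}\Big)^{1/2},\ \Big(\frac{\kappa}{2400\,\ell^2}\Big)^{1/3}\Big\}.$$
Suppose $K_0\ge2$, and let $K$ be the largest even integer at most $K_0$. Define $a,b>0$ by
$$a^2=300K^2\ell^2(1+K/n),\qquad b=\frac{16K^2\ell}{na}.$$

Take orthogonal spaces $E_0,\dots,E_K$, each of dimension $\lceil4097K^4\log N\rceil$. In $E_k$, choose unit vectors $e_{k,1},\dots,e_{k,N}$ whose pairwise inner products have absolute value at most $\eta=1/(32K^2)$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. The total dimension is at most $10^4K^5\ell\le\kappa^2$.

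Each example has two output nodes.

- The first node is binary, with features $0$ and $b\,e_{0,1}$.
- The second has $M$ values with feature $0$, and one value with feature $a(e_{k,u}-e_{k-1,v})$ for each link $(k,v,u)\in X_i$.

The observed labeling has feature zero. Every labeling has squared feature norm at most $(b+\sqrt2a)^2\le4a^2\le R$. Up to an additive constant, $n\mathcal P$ equals
$$F(w)=\tfrac12\|w\|^2+n\log\big(1+e^{-b\langle w,e_{0,1}\rangle}\big)+\sum_i\log\Big(1+\sum_{(k,v,u)\in X_i}e^{a\langle w,\,e_{k-1,v}-e_{k,u}\rangle-\ell}\Big). \tag{2}$$

**Lemma 6.** *With probability at least $0.98$, the data set has the following property. Every $w$ with $F(w)\le\min F+10^{-5}$ satisfies $v_k=\arg\max_v\langle w,e_{k,v}\rangle$ for some $k>K/2$.*

### 4.3 INTERPRETATION

The binary nodes pull on the start of the path, and each link drags the next one along. Ignoring logarithms, a link must have probability about $K^2/a^2$ to drag a path of length $K$. An example holds up to about $1+K/n$ path links, and their probabilities sum to at most one. Since $a^2\approx\kappa/n$, we can afford
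$$K^2(n+K)\approx\kappa.$$
Each link costs about $n$ visits, which gives both branches of $T^\star$. The transition occurs at $K\approx n$, when examples start dividing their probability mass among several links.

## 5 CUBE-ROOT METHODS

### 5.1 GENERAL SETTING

Now scale so that $\lambda=1$ and $R=\kappa$. Both algorithms repeat a *phase* that halves a known bound $\Delta$ on the error. We describe it for $F(w)=\frac12\|w\|^2+f(w)$, where $f$ is convex and $C^2$, with
$$\|\nabla f\|^2\le\kappa,\qquad \nabla^2f\preceq\kappa I. \tag{3}$$
Let $K\ge2$ be a power of two with $K^3\ge\kappa$, and set
$$J=\{1,2,4,\dots,K\},\qquad L=|J|,\qquad T=8KL,\qquad \Lambda=2K(K+1).$$
Write $Q(\theta)=I+\nabla^2f(\theta)/\Lambda$. We assume a *stability radius* $\rho$:
$$Q(\theta')\preceq e^{1/2}Q(\theta)\quad\text{whenever }\|\theta-\theta'\|\le2\rho. \tag{4}$$
The tolerances are
$$\tau=\min\Big\{1,\frac\rho{16},\frac{\Delta}{\kappa T\Lambda^2}\Big\},\qquad \tau'=\frac{\tau}{20\kappa},\qquad \delta=\frac{\tau'}{40}.$$
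We access a gradient $\tilde\nabla f$ with error at most $\delta$, at a cost of $n$ visits. In both applications, $K,\Delta,\rho,\delta$ and their inverses are at most $e^{O(\mathcal L)}$.

Define $\operatorname{prox}(z)=\arg\min_\theta\{f(\theta)+\frac\Lambda2\|\theta-z\|^2\}$.

> **Algorithm 1: One phase**
>
> Input: $w_0$ with $F(w_0)-\min F\le\Delta$.
>
> 1. While $g=w_0+\tilde\nabla f(w_0)$ has norm above $4K\sqrt\Delta$, replace $w_0$ by $w_0-g/(1+\kappa)$.
> 2. Let $\tilde u_0$ be the last computed $\tilde\nabla f(w_0)$. Set $z_0=w_0+\tilde u_0/\Lambda$ and $\tilde\theta_t=w_0$ for $t\le0$.
> 3. For $t=1,\dots,T$:
>    - set $z_t=\dfrac{w_{t-1}}{2(K+1)}+\displaystyle\sum_{j\in J}\frac{\tilde\theta_{t-j}}{2j}$;
>    - find $\tilde\theta_t$ within distance $\tau$ of $\operatorname{prox}(z_t)$;
>    - set $\tilde u_t=\Lambda(z_t-\tilde\theta_t)$ and $w_t=(Kw_{t-1}-\tilde u_t)/(K+1)$.
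> 4. Return the average of $\tilde\theta_1,\dots,\tilde\theta_T$.

For the analysis, put $\theta_t=\operatorname{prox}(z_t)$ and $u_t=\nabla f(\theta_t)$, with $\theta_t=\theta_0$ for $t<0$. Let
$$D(\theta,\theta')=f(\theta)-f(\theta')-\langle\nabla f(\theta'),\theta-\theta'\rangle.$$

**Lemma 7.** *Step 1 makes at most $K$ updates, and the output has error at most $\Delta/2$. Moreover,*
$$\sum_{t=1}^T\sum_{j\in J}\frac{D(\theta_{t-j},\theta_t)}j\le2L\Delta,\qquad \sum_{t=1}^T\frac{\|u_t-u_{t-1}\|^2}\Lambda=O(L\Delta), \tag{5}$$
*and $\|z_t-z_{t-1}\|^2=O(KL\Delta)$.*

### 5.2 PROXIMAL STEPS

A *trial* attempts to minimize $G(\theta)=f(\theta)/\Lambda+\frac12\|\theta-z\|^2$ over a ball $\mathcal B$ of radius $\rho$. It uses a preconditioner $A$ in $\mathcal K=\{A:I\preceq A\preceq(1+\kappa)I\}$. The *mismatch* of $A$ on a step $x$ with gradient difference $g$ is
$$\mu_{x,g}(A)=\log\frac{\max\{x^\top Ax,\ g^\top A^{-1}g\}}{x^\top g}.$$

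> **Algorithm 2: One trial**
>
> Start at the center $\theta^0$ of $\mathcal B$. Let $r^k$ denote the computed gradient of $G$ at $\theta^k$. For $k=0,1,\dots$:
>
> 1. Set $\theta^{k+1}=\arg\min_{\theta\in\mathcal B}\{\langle r^k,\theta\rangle+4\|\theta-\theta^k\|_A^2\}$ and $x=\theta^{k+1}-\theta^k$.
> 2. If $\|x\|\le\tau'$, return the point $\theta^{k+1}$.
> 3. Set $g=r^{k+1}-r^k$. If $\mu_{x,g}(A)>\log8$, return the *witness* $(x,g)$.

**Lemma 8.** *A trial uses $O(\mathcal L)$ gradients. A returned point is within $\tau$ of the minimizer of $G$ over $\mathcal B$. Every tested pair has $x^\top g>0$. If a matrix $A'$ satisfies $e^{-\beta}A'\preceq Q\preceq e^\beta A'$ throughout $\mathcal B$, then every tested pair has $\mu_{x,g}(A')\le\beta+1/5$.*

We reach $\operatorname{prox}(z_t)$ by following a path. For $s\in[0,T]$, let $z(s)$ interpolate the points $z_t$ linearly. Set $\theta(s)=\operatorname{prox}(z(s))$ and $v(s)=z(s)-\theta(s)$. During step $t$ we hold a position $s\in[t-1,t]$ and an estimate $\tilde v$ within $\tau$ of $v(s)$. Initially $s=t-1$ and $\tilde v=\tilde u_{t-1}/\Lambda$.

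A trial *at $s'$* uses $z=z(s')$ and the ball centered at $z(s')-\tilde v$. It *succeeds* if it returns a point $\tilde\theta$ within $\rho/2$ of the center. It then supplies the estimate $z(s')-\tilde\theta$ of $v(s')$. One *round* proceeds as follows, with $\tilde v$ fixed.

1. Try $s'=t$. On success, the returned point is $\tilde\theta_t$ and step $t$ is complete.
2. Otherwise bisect, starting from $[s_-,s_+]=[s,t]$. A successful midpoint replaces $s_-$, and any other midpoint replaces $s_+$. Stop when $\|z(s_+)-z(s_-)\|\le\rho/16$.
3. Move to $s_-$ and adopt its estimate, keeping $\tilde v$ if $s_-=s$.

A round that does not complete the step is a *witness round* if the trial at the final $s_+$ returned a witness. Otherwise it is a *moving round*.

**Lemma 9.** *All estimates have error at most $\tau$, and each round uses $O(\mathcal L^2)$ gradients. A phase has $O(L\Delta/(K^2\rho^2))$ moving rounds. In a witness round, the witness at $s_+$ satisfies $\mu_{x,g}(Q(\theta(s_-)))\le1$.*

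### 5.3 SMOOTHED VISITS

Let $\bar f=\frac1n\sum_if_i$. For Theorem 2(a), we run the phase on $f(\theta)=\mathbb E\,\bar f(\theta+\sigma Z)$, where $Z$ is a standard Gaussian vector. Smoothing commutes with averaging, so $n$ visits provide a rounded gradient or Hessian of $f$. The trace bound in (1) makes the smoothing error independent of $d$ and $H$.

**Lemma 10.** *This $f$ satisfies (3), and it satisfies (4) with $\rho=\sigma/(24\sqrt{\log(4\kappa)})$. Also, $0\le f-\bar f\le\sigma^2\kappa/2$.*

### 5.4 LEARNING THE PRECONDITIONER

For Theorem 2(b), we take $f=\bar f$ and $\rho=1/(8\sqrt\kappa)$. A displacement of length $2\rho$ changes each probability by a factor of at most $e^{1/2}$. A variance is the minimum of the second moments about all centers, so (4) follows.

We learn $A$ from the witnesses, using the distance
$$\operatorname{dist}(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F.$$
Let $\mu_k$ be the mismatch function of the $k$-th witness round. Let $k^-$ be the integer $k$ with its lowest nonzero binary digit cleared. This parent map defines a tree rooted at $0$. After $m$ witness rounds, fix $A_0=I$ and minimize
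$$\mathcal E_m(A_1,\dots,A_m)=\sum_{k=1}^m\Big[\operatorname{dist}^2(A_k,A_{k^-})+(\mu_k(A_k)-1)_+\Big]$$
over the compact set $\mathcal K^m$. Use $A_{(m+1)^-}$ in all trials until the next witness round ends.

**Lemma 11.** *If $K^3\ge\kappa(1+\Delta)$, a phase has $O(KL^4)$ witness rounds.*

## 6 DISCUSSION

For $\kappa\le n^3$, adaptive sampling and stronger local computation cannot improve the worst-case accelerated rate by more than logarithmic factors. The gains observed with gap sampling are consistent with this. A proof of polynomial gains over that rate must use more about the data than $n$ and $\kappa$.

Our hard examples have descriptions longer than $B$ bits. Some such condition is unavoidable, since otherwise one pass transmits the entire data set.

Two questions remain open. The first is the exact dependence on $H$ for marginalization calls when $n$ is large and $\kappa>n^3$. There our bounds differ by at most $H^{1/3}$ and logarithms. The second is whether the cube-root methods can be made computationally competitive.

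## A PROOFS FOR THE LOWER BOUND

### A.1 PROOF OF LEMMA 5

It suffices to consider a deterministic algorithm making exactly $T\le mK/32$ visits. We extend it in two ways.

First, after its output, it makes $K$ passes over all examples, with dummy messages.

Second, we divide the run into stages, starting with stage $1$. In stage $k$, the vertex $v_{k-1}$ is known from the transcript. A visited example appends $v_k$ to its message if it holds the link in slot $(k,v_{k-1})$, and a blank otherwise. We call the first case *hit $k$*. It starts stage $k+1$. After hit $K$, only blanks are appended.

The original algorithm ignores these additions. Whenever $v_k\ne\bot$, hit $k$ eventually occurs.

The transcript has $S=(T+nK)(B+\lceil\log_2(N+1)\rceil)$ bits. Call a prefix $\pi$ *typical* if its probability is at least $2^{-2S}$. There are at most $2^{S+1}$ prefixes, so the probability of meeting an atypical one is at most $2^{1-S}\le1/N$.

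Conditioning on $\pi$ amounts to conditioning on a product event $\{X_i\in\mathcal A_i\text{ for all }i\}$. In particular, the variables of the two teams remain independent.

For a slot $s=(k,v)$, let $\mathbf o$ be the vector of owners of all slots belonging to the team of $k$. Consider the law of $(\mathbf o,Y(s))$ given $\pi$. Let $\varphi(\pi,s)$ be the total variation distance by which this law changes when $(o(s),Y(s))$ is redrawn independently from its prior.

**Step 1: most slots remain hidden.** We claim that for typical $\pi$ and every $k$,
$$\frac1N\sum_v\varphi(\pi,(k,v))\le\beta:=\frac3\gamma\sqrt{\frac SN}. \tag{6}$$

The relative entropy of the posterior from the prior is $\log(1/\Pr(\pi))\le2S$. Under the prior, the successors are independent of each other and of $\mathbf o$. The chain rule gives
$$\sum_v\mathbb E_{\mathbf o\mid\pi}\,\mathrm{KL}\big(\mathrm{law}(Y(k,v)\mid\mathbf o,\pi)\,\big\|\,\text{prior}\big)\le2S.$$
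Let $\nu$ be the law of $\mathbf o$ given $\pi$. Let $\beta_v$ be the total variation distance between the law of $(\mathbf o,Y(k,v))$ given $\pi$ and $\nu\otimes\text{prior}$. By Pinsker's and Jensen's inequalities, the average of the $\beta_v$ is at most $\sqrt{S/N}$.

Fix $s=(k,v)$ and put $\nu_\bot(\cdot)=\Pr(\mathbf o\in\cdot\,,\ Y(s)=\bot\mid\pi)$. Then $\|\nu_\bot-\gamma\nu\|_1\le2\beta_v$. Let $U$ be the operator that redraws $o(s)$ uniformly. When $Y(s)=\bot$, no input depends on $o(s)$, so $U\nu_\bot=\nu_\bot$. Since $U$ contracts the $\ell_1$ norm,
$$\gamma\|\nu-U\nu\|_1\le4\beta_v.$$
Thus $\varphi(\pi,s)\le\beta_v+2\beta_v/\gamma$, which proves (6).

**Step 2: visits to other examples do not help.** Condition on a prefix $\pi$ at which stage $k$ starts, and let $s=(k,v_{k-1})$.

Given $\mathbf o$, the inputs in the team of $k$ are independent. The law of $X_i$ depends only on the set of slots assigned to $i$: it is the prior on those slots, conditioned on $\mathcal A_i$. Also, $Y(s)$ is determined by $X_{o(s)}$.

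Define shadow inputs by $\tilde X_i=X_i$ for $i\ne o(s)$. For $i=o(s)$, draw $\tilde X_i$ afresh from the law just described, with $s$ removed from its set of slots. If the conditioning event has probability zero, use the empty input.

Given $(\mathbf o,Y(s))$, the law of $\tilde X$ depends only on the owners of slots other than $s$. Hence $(\tilde X,o(s),Y(s))$ is within $\varphi(\pi,s)$ in total variation of the *ideal law*, in which $(o(s),Y(s))$ follows its prior independently of $\tilde X$.

Let $\Pi$ be the continuation of $\pi$ on the shadow inputs. The real transcript agrees with $\Pi$ until the next visit to $o(s)$. If $Y(s)\ne\bot$, that visit is hit $k$. So the transcript $\pi^-$ just before hit $k$ is a function of $(\Pi,o(s))$. Under the ideal law, this function is independent of $Y(s)$.

**Step 3: errors add along the path.** Let $\pi_k$ be the prefix at which stage $k$ starts, and set
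$$\epsilon_k=\mathbb E\big[\varphi(\pi_k,(k,v_{k-1}))\,\mathbf 1\{\text{stage }k\text{ starts}\}\big].$$
We have $\epsilon_1=0$. The message at hit $k$ comes from the team of $k$, so it leaves the posterior of the other team unchanged. Therefore
$$\varphi(\pi_{k+1},(k+1,v))=\varphi(\pi^-,(k+1,v))\quad\text{for every }v.$$

Consider the variable that equals $\varphi(\pi^-,(k+1,Y(s)))$ when hit $k$ occurs and $\pi^-$ is typical, and zero otherwise. It is a function of $(\Pi,o(s),Y(s))$ with values in $[0,1]$. By (6), its ideal expectation is at most $\beta$. Applying Step 2 and averaging over $\pi_k$ gives
$$\epsilon_{k+1}\le\epsilon_k+\beta+1/N.$$
Thus every $\epsilon_k$ is at most $\zeta:=K(\beta+1/N)$.

**Step 4: counting visits.** Call a stage *short* if it ends with a hit within $m/8$ visits. Under the ideal law, the owner is uniform among $m$ examples and independent of $\Pi$. Each stage is therefore short with probability at most $1/8+\zeta$.

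If hit $K/2$ occurs within the first $T$ visits, at least $K/4$ of the first $K/2$ stages are short. By Markov's inequality, this has probability at most $1/4+2\zeta$.

Otherwise, a correct guess $\hat v_k$ with $k>K/2$ is made before hit $k$, so it is a function of the corresponding $\pi^-$. By Step 2, this event has probability at most $1/N+\zeta$ for each $k$.

The total success probability is at most $1/4+2\zeta+K(\zeta+1/N)$. Since $S=O(nK(B+\log N))$, this is at most $1/3$ when $C_0$ is large enough. ∎

### A.2 PROOF OF LEMMA 6

The path avoids $\bot$ with probability at least $0.99$. Given the successors, the number of path links held by a team member is binomial, with mean $K/(2m)\le3K/(2n)$. Put $q=\ell(1+9K/n)$. This is at least six times the mean, so the Chernoff bound gives a tail probability of at most $2^{-q}$. Since $n2^{-\ell}\le0.01$, with probability at least $0.98$ the path is complete and no example holds more than $q$ of its links. Assume this from now on.

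Let $F_0\le F$ be obtained from (2) by deleting all links off the path. Its minimizer has the form $w^\circ=\sum_{k=0}^Kx_ke_{k,v_k}$. Let $Z_i\ge1$ be the argument of the $i$-th link logarithm of $F_0$ at $w^\circ$. If $i$ owns the $k$-th path link, put
$$p_k=e^{a(x_{k-1}-x_k)-\ell}/Z_i,\qquad t_k=ap_k.$$
Also put $t_0=nb/(1+e^{bx_0})$ and $t_{K+1}=0$. Stationarity reads
$$x_k=t_k-t_{k+1}\qquad(0\le k\le K).$$
Let $\xi=2K\ell/a$, so that $nb=8K\xi$. Since $a^2\le\kappa\le e^\ell$, we have
$$x_k>x_{k-1}\ \Longrightarrow\ t_k\le ae^{-\ell}\le\xi. \tag{7}$$

*The weights decrease slowly.* Let $k$ be the first index maximizing $t_k$. If $k\ge1$, then $x_{k-1}<0\le x_k$, and (7) gives $t_k\le\xi$. If $k=0$, then $t_k\le nb$. In both cases all the $t_k$ are at most $nb$, and
$$p_k\le\frac{16K^2\ell}{a^2}\le\frac1{2q}.$$
Summing over the path links of example $i$ gives $1-1/Z_i\le1/2$. Hence $p_kZ_i\le1$, which means
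$$x_k\ge x_{k-1}-\ell/a.$$

*The first weight is large.* Suppose $x_0<\xi$. By (7), either $x_k\le x_{k-1}$ or $x_k\le t_k\le\xi$. All the $x_k$ are then at most $\xi$, so $t_0=\sum_kx_k\le2K\xi$. However,
$$b\xi=\frac{32K^3\ell^2}{na^2}\le1,$$
so $t_0\ge nb/(1+e)>2K\xi$. This is a contradiction. We conclude that
$$x_k\ge K\ell/a\ \text{ for all }k,\qquad \sum_kx_k\le nb.$$

*The other links are negligible.* A link $(k,v,u)$ off the path has $v\ne v_{k-1}$. Therefore
$$a\langle w^\circ,e_{k-1,v}-e_{k,u}\rangle\le a\eta(x_{k-1}+x_k)\le a\eta\,nb=\ell/2.$$
It follows that $F(w^\circ)\le F_0(w^\circ)+KNe^{-\ell/2}\le F_0(w^\circ)+10^{-5}$. If $F(w)\le\min F+10^{-5}$, strong convexity of $F_0$ gives
$$\|w-w^\circ\|^2\le4\cdot10^{-5}.$$

*Decoding.* If the component of $w-w^\circ$ in $E_k$ has norm less than $x_k/3$, then $v_k$ uniquely maximizes $\langle w,e_{k,v}\rangle$. If this failed for every $k>K/2$, we would have
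$$\|w-w^\circ\|^2\ge\frac K2\cdot\frac{K^2\ell^2}{9a^2}=\frac{Kn}{5400(n+K)}\ge\frac1{5400},$$
which contradicts the previous bound. ∎

### A.3 PROOF OF THEOREM 1

Suppose $K_0\ge2$. The data set of Section 4.2 has $|\mathcal Y_i|\le2(M+KN)\le(n\kappa B)^C$. An $\varepsilon$-solution has error at most $10^{-5}$ for $F$. By Lemma 6, the algorithm yields a correct guess with probability at least $0.98\cdot2/3>1/3$. Since $K\le\kappa$, Lemma 5 applies and gives
$$T>mK/32\ge nK_0/192.$$

We also have $T>n/4$ in all cases. Take $d=1$ and two labelings per example. All features vanish except in one uniformly random example, whose incorrect labeling has feature $\pm b_0$. The sign is uniform and $b_0^2=\min\{1,\kappa/n\}$.

The function $n\mathcal P$ has derivative of magnitude $b_0/2$ at zero and second derivative at most $5/4$. An output that is zero or has the wrong sign therefore has error at least $b_0^2/10>n\varepsilon$. With at most $n/4$ visits, the special example is found with probability at most $1/4$. The success probability is then at most $5/8<2/3$.

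Together these bounds give $T=\Omega(n+nK_0)$. Since $\ell=O(\log(n\kappa B))$, the theorem follows. ∎

## B PROOFS FOR THE UPPER BOUNDS

### B.1 PROOF OF LEMMA 7

In each update of Step 1, the gradient error is at most $\delta\le\sqrt\Delta\le\|g\|/4$. By smoothness, $F$ decreases by at least $\|g\|^2/(4(1+\kappa))\ge2\Delta/K$. This bounds the number of updates.

The proximal map is nonexpansive, so $\|\theta_0-w_0\|\le\delta/\Lambda\le\tau$. Thus $\|\theta_t-\tilde\theta_t\|\le\tau$ for all $t$, and $\|u_t-\tilde u_t\|\le\Lambda\tau$ for $t\ge0$.

The updates imply
$$2K\tilde\theta_t=w_t+\sum_{j\in J}\frac Kj\tilde\theta_{t-j},\qquad\text{where }\sum_{j\in J}\frac Kj=2K-1. \tag{8}$$
Hence there are errors $\|e_t\|\le4K\tau$ and $\|e'_t\|\le\Lambda\tau$ with
$$w_t=\theta_t+\sum_j\frac Kj(\theta_t-\theta_{t-j})+e_t,\qquad u_t+w_t+K(w_t-w_{t-1})=e'_t. \tag{9}$$

Let $w^\star$ minimize $F$, and put $u^\star=\nabla f(w^\star)=-w^\star$. The function $D_\star(\theta)=D(\theta,w^\star)$ is $2\sqrt\kappa$-Lipschitz, and
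$$F(\theta)-\min F=D_\star(\theta)+\tfrac12\|\theta-w^\star\|^2.$$
For any $\theta$, we have the three-point identity
$$\langle u_t-u^\star,\theta_t-\theta\rangle=D_\star(\theta_t)-D_\star(\theta)+D(\theta,\theta_t).$$

Take the inner product of the second equation in (9) with $w_t-w^\star$. Expand $\langle u_t-u^\star,w_t-w^\star\rangle$ using the first equation and the three-point identity. Bound $\langle e'_t,w_t-w^\star\rangle$ by Young's inequality. This gives
$$\begin{aligned}
&D_\star(\theta_t)+\tfrac12\|w_t-w^\star\|^2+\sum_j\tfrac Kj\big[D_\star(\theta_t)-D_\star(\theta_{t-j})+D(\theta_{t-j},\theta_t)\big]\\
&\quad+\tfrac K2\big[\|w_t-w^\star\|^2-\|w_{t-1}-w^\star\|^2+\|w_t-w_{t-1}\|^2\big]\le\tfrac12\Lambda^2\tau^2+8K\sqrt\kappa\,\tau.
\end{aligned}$$
Sum over $t$. Lag $j$ leaves an initial term of at most $(K/j)\cdot jD_\star(\theta_0)$. The initial terms therefore total at most $KL\Delta+2KL\sqrt\kappa\,\tau$. By the choice of $\tau$, all terms containing $\tau$ total at most $\Delta$. Thus
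$$\sum_{t=1}^T\Big[D_\star(\theta_t)+\tfrac12\|w_t-w^\star\|^2+\sum_j\tfrac KjD(\theta_{t-j},\theta_t)+\tfrac K2\|w_t-w_{t-1}\|^2\Big]\le2KL\Delta. \tag{10}$$
This proves the first bound in (5).

Apply convexity of the squared norm to (8) and sum over $t$:
$$\sum_t\|\tilde\theta_t-w^\star\|^2\le\sum_t\|w_t-w^\star\|^2+KL\|w_0-w^\star\|^2. \tag{11}$$
Together with (10), this yields
$$\sum_t\big(F(\tilde\theta_t)-\min F\big)\le3KL\Delta+2T\sqrt\kappa\,\tau\le4KL\Delta.$$
By convexity, the output has error at most $\Delta/2$.

Finally, write $d_t=w_t-w_{t-1}$. Then
$$\tilde u_1-\tilde u_0=-(w_0+\tilde u_0)-(K+1)d_1,\qquad \tilde u_t-\tilde u_{t-1}=Kd_{t-1}-(K+1)d_t\quad(t\ge2).$$
We have $\sum_t\|d_t\|^2\le4L\Delta$ and $\|w_0+\tilde u_0\|\le4K\sqrt\Delta$. Since $T\Lambda^2\tau^2\le\Delta$, the second bound in (5) follows. The bound on $z_t-z_{t-1}$ follows from $z_t=\tilde\theta_t+\tilde u_t/\Lambda$ and (11). ∎

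These bounds also apply to an unfinished run: for the analysis, complete it with exact proximal points. The round counts below therefore prove termination as well.

### B.2 PROOF OF LEMMA 8

A tested pair has $g=\bar Qx+e$, where $\bar Q\succeq I$ is the average of $Q$ along the step and $\|e\|\le2\delta\le\|x\|/20$. Hence
$$x^\top g\ge\tfrac{19}{20}\,x^\top\bar Qx>0,\qquad g^\top\bar Q^{-1}g\le\big(\tfrac{21}{20}\big)^2x^\top\bar Qx.$$
Thus $\mu_{x,g}(\bar Q)\le1/5$, which gives the last claim.

The point $\theta^{k+1}$ is the projection of $\theta^k-A^{-1}r^k/8$ onto $\mathcal B$ in the $A$-norm. Projections are nonexpansive. If $(x,g)$ is not a witness, the next step $x^+$ therefore satisfies
$$\|x^+\|_A^2\le\|x\|_A^2-\tfrac14x^\top g+\tfrac1{64}g^\top A^{-1}g\le\|x\|_A^2-\tfrac18x^\top g\le\tfrac{63}{64}\|x\|_A^2.$$
The trial stops after $O(\log(\kappa\rho/\tau))=O(\mathcal L)$ steps.

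By the optimality condition of its last step, a returned point minimizes $G+\langle e',\cdot\rangle$ over $\mathcal B$, where
$$e'=r^k+8Ax-\nabla G(\theta^{k+1}),\qquad \|e'\|\le\delta+9(1+\kappa)\tau'\le\tau.$$
Since $G$ is $1$-strongly convex, the point is within $\tau$ of the constrained minimizer. ∎

### B.3 PROOF OF LEMMA 9

After a successful trial at $s'$, the constrained minimizer is within $\rho/2+\tau<\rho$ of the center. It is therefore $\theta(s')$. The new estimate has error at most $\tau$, and $\|v(s')-\tilde v\|\le\rho/2+\tau$. By Lemma 7, bisection uses $O(\mathcal L)$ trials.

In a witness round, the center of the ball at $s_+$ is within
$$\|z(s_+)-z(s_-)\|+\|v(s_-)-\tilde v\|\le\rho$$
of $\theta(s_-)$. The whole ball is then within $2\rho$ of that point. Equation (4) and Lemma 8 bound the mismatch by $1/2+1/5$.

In a moving round, $\|v(s_+)-\tilde v\|\ge\rho/2-\tau$. Indeed, either $\theta(s_+)$ lies outside the ball, or it is within $\tau$ of the returned point. The map $z\mapsto z-\operatorname{prox}(z)$ is nonexpansive, so
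$$\|v(s_-)-v(s)\|\ge\rho/2-2\tau-\rho/16\ge\rho/4. \tag{12}$$

To count these rounds, consider the convex function $z\mapsto\min_\theta\{f(\theta)+\frac\Lambda2\|\theta-z\|^2\}$. Its gradient at $z(s)$ is $\Lambda v(s)=\nabla f(\theta(s))$. Substitution shows that its Bregman divergence between $z(s)$ and $z(s')$ is
$$\mathcal M(s,s')=D(\theta(s),\theta(s'))+\tfrac\Lambda2\|v(s)-v(s')\|^2.$$
Let $\phi$ be its restriction to one segment of the path. For $s\le s'\le s''$ in that segment,
$$\mathcal M(s,s'')-\mathcal M(s,s')-\mathcal M(s',s'')=(\phi'(s'')-\phi'(s'))(s'-s)\ge0.$$
Consequently, any family of nonoverlapping intervals $[s,s']$, each contained in one segment, satisfies
$$\sum\mathcal M(s,s')\le\sum_t\mathcal M(t-1,t)=O(L\Delta), \tag{13}$$
where the last bound is (5). By (12), each moving round contributes at least $\Lambda\rho^2/32$ to such a sum. ∎

### B.4 PROOF OF LEMMA 10

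Averaging preserves (3). The derivative of $\mathbb E\,\bar f(\theta+\sqrt tZ)$ in $t$ is half the expected Laplacian. By (1), it lies in $[0,\kappa/2]$. This proves the approximation bound.

Let $x=\theta'-\theta\ne0$ with $\|x\|\le2\rho$, and put $r=\|x\|/\sigma$. The density ratio of $\mathcal N(\theta',\sigma^2I)$ to $\mathcal N(\theta,\sigma^2I)$ is at most $e^{1/4}$ on the half-space $\{y:\langle y-\theta,x\rangle\le\sigma^2/4\}$. Under the first law, the complement has probability
$$\Pr\Big(\mathcal N(0,1)>\frac1{4r}-r\Big)\le e^{-1/(128r^2)}\le\frac1{4\kappa}.$$
Since $0\preceq\nabla^2\bar f\preceq\kappa I$, we get $\nabla^2f(\theta')\preceq e^{1/4}\nabla^2f(\theta)+I/4$. This implies (4). ∎

### B.5 PROOF OF LEMMA 11

We first bound the variation of the label distributions along the path, then that of the Hessians. We then show that each witness raises the minimum of $\mathcal E_m$.

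**Step 1: variation of the distributions.** Define the pseudometric $h$ by
$$h^2(\theta,\theta')=\frac1n\sum_{i,y}\Big(\sqrt{p_i(y;\theta)}-\sqrt{p_i(y;\theta')}\Big)^2.$$
The divergence $D(\theta,\theta')$ is the average of $\mathrm{KL}(p_i(\cdot\,;\theta')\,\|\,p_i(\cdot\,;\theta))$, so $h^2\le D$. We claim that every nondecreasing sequence $(s_k)$ in $[0,T]$ satisfies
$$\sum_kh^2(\theta(s_{k-1}),\theta(s_k))=O(L^2\Delta). \tag{14}$$

For a shift $c\in\{0,\dots,K-1\}$, call $[t-j,t]$ a *grid interval* if $j\in J$, $1\le t\le T$ and $t\equiv c\pmod j$. Average over $c$ and use (5). For some shift, the sum of $h^2(\theta_{t-j},\theta_t)$ over all grid intervals is at most $2L\Delta$.

Every interval in $[0,T]$ with integer endpoints splits into at most $2L+T/K=10L$ grid intervals. Nonoverlapping intervals use different grid intervals. By the triangle and Cauchy–Schwarz inequalities, integer sequences satisfy (14) with the bound $20L^2\Delta$.

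A general interval either lies in one segment, or splits into an integer interval and two pieces that each lie in one segment. This loses a factor of at most three. Since $h^2\le\mathcal M$, equation (13) bounds the total contribution of the pieces within segments. This proves (14).

**Step 2: variation of the Hessians.** Let $W(\theta)$ have one row for each triple $(i,y,y')$, equal to
$$\sqrt{\frac{p_i(y;\theta)\,p_i(y';\theta)}{2n\Lambda}}\ \big(\psi_i(y)-\psi_i(y')\big)^\top.$$
Then $Q=I+W^\top W$ and $\|W\|_F^2\le\kappa/\Lambda$. Unit vectors satisfy $\|x\otimes x-x'\otimes x'\|^2\le2\|x-x'\|^2$, so
$$\|W(\theta)-W(\theta')\|_F^2\le\frac{4\kappa}\Lambda h^2(\theta,\theta').$$

The distance $\operatorname{dist}$ is the Riemannian distance with length element $\|Q^{-1/2}\dot QQ^{-1/2}\|_F$ (Bhatia, 2007, Chapter 6). Along a straight line in $W$, this element is at most $2\|\dot W\|_F$, because $WQ^{-1/2}$ and $Q^{-1/2}$ have operator norm at most one. Therefore
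$$\operatorname{dist}^2(I,Q(\theta))\le\frac{4\kappa}\Lambda,\qquad \operatorname{dist}^2(Q(\theta),Q(\theta'))\le\frac{16\kappa}\Lambda h^2(\theta,\theta'). \tag{15}$$

Let $s_k$ be the position at the end of the $k$-th witness round. Evaluate $\mathcal E_m$ at $A_k=Q(\theta(s_k))$. By Lemma 9, all penalties vanish. Group the edges $(k^-,k)$ by their length. There are $b_m=1+\lfloor\log_2m\rfloor$ groups, and the intervals within a group do not overlap. Equations (14) and (15) give
$$\min\mathcal E_m=O\Big(b_m\frac\kappa\Lambda(1+L^2\Delta)\Big)=O(b_mKL^2). \tag{16}$$

**Step 3: each witness raises the minimum.** Positive definite matrices with this distance form a complete CAT(0) space (Bhatia, 2007, Chapter 6). In such a space, if $\bar A$ is the midpoint of $A,A'$ and $\bar C$ is the midpoint of $C,C'$, then (Sturm, 2003, Corollary 2.5)
$$\operatorname{dist}^2(\bar A,\bar C)\le\tfrac12\operatorname{dist}^2(A,C)+\tfrac12\operatorname{dist}^2(A',C')-\tfrac14\big[\operatorname{dist}(A,A')-\operatorname{dist}(C,C')\big]^2. \tag{17}$$

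Geodesics have the form $A(t)=A^{1/2}e^{tX}A^{1/2}$ with $X$ symmetric. Both $\log(x^\top A(t)x)$ and $\log(g^\top A(t)^{-1}g)$ are log-sum-exp functions of $t$. Hence the mismatches and the set $\mathcal K$ are geodesically convex. The mismatches are also $1$-Lipschitz, since $A\preceq e^{\operatorname{dist}(A,A')}A'$.

Let $\mathcal E'=\mathcal E_m+\operatorname{dist}^2(A_{m+1},A_{(m+1)^-})$. Its minimum equals $\min\mathcal E_m$. It is attained at the algorithm's minimizer $A$, extended by $A_{m+1}=A_{(m+1)^-}$.

Take any other configuration $A'$ and put $d_k=\operatorname{dist}(A_k,A'_k)$, with $d_0=0$. Apply (17) to each edge and convexity to each penalty. The midpoint configuration cannot have a value below the minimum, so
$$\mathcal E'(A')\ge\min\mathcal E_m+\frac12\sum_{k=1}^{m+1}(d_k-d_{k^-})^2\ge\min\mathcal E_m+\frac{d_{m+1}^2}{2b_{m+1}}.$$
The last step is Cauchy–Schwarz along the path from the root to $m+1$, which has at most $b_{m+1}$ edges.

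The next witness has $\mu_{m+1}(A_{m+1})>\log8>2$. Its penalty at $A'_{m+1}$ is thus at least $(1-d_{m+1})_+$. Minimizing over $d_{m+1}\ge0$ gives
$$\min\mathcal E_{m+1}\ge\min\mathcal E_m+\frac1{2b_{m+1}}.$$
Hence $\min\mathcal E_m\ge m/(2b_m)$. With (16), we get $m=O(b_m^2KL^2)$, and so $m=O(KL^4)$. ∎

### B.6 PROOF OF THEOREM 2

Both algorithms start at zero, where the error is at most $H$, and stop when their error bound is at most $\varepsilon$. A phase has $T$ rounds that complete a step, together with its moving and witness rounds.

**(a)** Suppose the current error for $\mathcal P$ is at most $\Delta_0$. Use Lemma 10 with $\sigma^2=\Delta_0/(4\kappa)$. The smoothing error is at most $\Delta_0/8$, so we may run a phase with $\Delta=9\Delta_0/8$. Take the smallest admissible $K$, which is $O(\kappa^{1/3})$. Afterwards, the error for $\mathcal P$ is at most
$$9\Delta_0/16+\Delta_0/8<3\Delta_0/4.$$

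In each trial, obtain $Q$ at the center of the ball to operator-norm error $1/10$. Clip its eigenvalues to $[1,1+\kappa]$ and use the result as $A$. This matrix is within a factor $e^{1/4}$ of $Q$ at the center, and within $e^{3/4}$ of $Q$ throughout the ball. By Lemma 8, there are no witnesses.

By Lemma 9, there are $O(L\kappa\log(4\kappa)/K^2)=O(K\mathcal L^2)$ moving rounds. Each round costs $O(n\mathcal L^2)$ visits, and there are $O(\mathcal L)$ phases. The total is $O(n\kappa^{1/3}\mathcal L^5)$.

**(b)** Use Section 5.4, with the smallest admissible $K$ such that $K^3\ge\kappa(1+\Delta)$. Then $K=O((\kappa H)^{1/3})$. Lemma 9 gives $O(KL)$ moving rounds, and Lemma 11 gives $O(KL^4)$ witness rounds. Each round costs $O(n\mathcal L^2)$ calls, and there are $O(\mathcal L)$ phases. The total is $O(n(\kappa H)^{1/3}\mathcal L^7)$.

In both cases, the transmitted vectors and matrices have norm at most $\kappa$ and are needed to accuracy $e^{-O(\mathcal L)}$. This takes $O(\mathcal L+\log d)$ bits per entry. ∎

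## C PROOF OF THEOREM 4

We use the resisting-oracle method of Nemirovski and Yudin (1983). Take $\lambda=1$ and set
$$a^2=\frac\kappa{10},\qquad h=\min\Big\{\frac H{11},\ \frac13\sqrt{\frac\kappa{360}}\Big\},\qquad K=\Big\lfloor\Big(\frac{\kappa h}{360}\Big)^{1/3}\Big\rfloor.$$
The assumptions imply $2\log(3K)\le\log\kappa\le h\le K$.

For $0\le k\le K$, put $c_k=\lceil e^{10h-hk/K}\rceil$. For $k\ge1$, put $r_k=c_{k-1}/c_k$. Since $c_k\ge e^{9h}\ge4K$,
$$1+\frac h{2K}\le\Big(1+\frac hK\Big)\Big(1-\frac1{c_k}\Big)\le r_k\le e+\frac1{c_k}\le3.$$

Let $q_1,\dots,q_K$ be orthonormal vectors in $\mathbb R^{2K}$, to be chosen. Write $x_k=\langle w,q_k\rangle$ and $x_{K+1}=0$. Besides the observed labeling, include $c_k$ labelings with score $a(x_{k+1}-r_kx_k)$ for each $k\in[K]$. The loss is
$$f(w)=\log\Big(1+\sum_{k=1}^Kc_k\,e^{a(x_{k+1}-r_kx_k)}\Big).$$
The squared feature norms are at most $10a^2=\kappa$. There are at most $3Ke^{10h}\le e^H$ labelings.

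Suppose $x_j=\dots=x_K=0$. For each $k>j$, the derivative of $f$ in $x_k$ is proportional to $c_{k-1}-r_kc_k=0$. The value and gradient at such a point therefore depend only on $q_1,\dots,q_j$.

Consider an algorithm making fewer than $K$ calls. Pad it to $K-1$ calls and treat its output as query $K$. On seeing query $j$, choose $q_j$ orthogonal to the first $j$ queries and to $q_1,\dots,q_{j-1}$. By the preceding paragraph, later choices do not change earlier answers. The output has $x_K=0$, so its objective value is at least $\log c_K\ge9h$.

Now take $w=(6K/a)\sum_kq_k$. Every incorrect labeling has score at most $-3h$. Hence
$$\mathcal P(w)\le\frac{18K^3}{a^2}+\log(1+2Ke^{7h})\le\frac h2+\frac{15h}2=8h.$$
The output therefore has error at least $h>1$. At least $K=\Omega(\min\{\sqrt\kappa,(\kappa H)^{1/3}\})$ calls are necessary. ∎
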